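\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Safe}{\Theta_{\rm safe}}

\title{\LARGE \bf Limit Points of Interleaved Safe Imitation Learning\\ without Dense Corrections or Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interleaved training alternates an imitation gradient step with a block of steps that pull a network's actions toward the nearest safe actions. Its existing optimality guarantee fails when only a few training states need correction, and it requires convex safe sets. We analyze the method in weight space, with no assumption on the density of corrections. The dataset is fixed, targets are refreshed at every step, the imitation step size decays polynomially, and the network and safe sets are subanalytic. Our main theorem covers ReLU networks, nonconvex safe sets, minibatches, and proportional step sizes with a logarithmic block length. Almost surely, on every bounded run, the safety loss converges to one of its critical values. If that value is zero, the imitation loss converges and every limit point satisfies the asymptotic Karush--Kuhn--Tucker (KKT) conditions of the constrained problem. No constraint qualification is assumed. The same holds with a small constant safety step for smooth networks, convex sets, and full gradients. For all but countably many safety margins, bounded runs that approach feasibility have exact KKT limit points, whatever the safety budget.
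\end{abstract}

\section{Introduction}

A safety filter replaces an unsafe action by the nearest certified one~\cite{wabersich}. A filter that is available during training can also teach the policy, so that fewer corrections are needed at deployment. Cao and Borrelli~\cite{cao} do this by following each imitation step with a block of regression steps toward the filtered actions. Their goal is a local solution of the constrained imitation problem.

Their analysis assumes that the two kinds of steps move the policy outputs in the intended directions, up to relative errors $\kappa$ and $\kappa_S$. The optimality bound requires $\kappa+\kappa_S<1$ and retains a term proportional to the infeasibility of the demonstrations. When few states need correction, shared weights mostly move other outputs. They measure $\kappa_S\gtrsim0.94$ in autonomous racing and leave this sparse case open. We therefore ask: \textit{where does interleaved training go when nothing is assumed about how the network couples its corrections?}

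One line of work alternates objective and feasibility steps for convex problems~\cite{yamada,nedic}. A second treats nonsmooth networks through differential inclusions~\cite{bhs,ddkl,bp}, with constraints absent or enforced by exact projection of the weights. Extensions to functional constraints typically assume regularity of the constraints~\cite{xiao,lanzillotta,deng}, or study a Lagrangian at limiting penalty and dual parameters~\cite{bosak}. Classical penalty methods reach \emph{asymptotic} KKT (AKKT) points without a constraint qualification~\cite{akkt}, but they solve each subproblem to a prescribed accuracy. We are not aware of an earlier guarantee of this kind for minibatch training of ReLU networks on a schedule fixed in advance.

The difficulty is that multipliers can diverge. The safety steps can then travel much farther than the imitation steps, and a small sideways component could outweigh all progress on the task. Our contributions, all for bounded runs on subanalytic problems with a decaying imitation step, are:
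\begin{itemize}
\item A dichotomy for nonsmooth networks, nonconvex safe sets, minibatches, and a slowly growing safety budget (Theorem~\ref{thm:main}). Either the safety loss tends to a positive critical value, or the imitation loss converges and all limit points are safe AKKT points.
\item The same dichotomy for smooth networks, convex sets, and full gradients, with a constant safety step and a constant or logarithmic block length (Theorem~\ref{thm:const}).
\item Exact KKT conditions at all but countably many margins, for any safety budget that achieves asymptotic feasibility (Theorem~\ref{thm:margin}).
\end{itemize}
For convex sets, and a policy that is smooth with a positive definite tangent kernel at the limit points, the outputs converge to the constrained optimum itself (Corollary~\ref{cor:opt}).

Several tools have precedents. Proposition~\ref{prop:thom} is a form of Thom's $a_f$ condition~\cite{kp,schechtman}. Nested neighborhoods of strata were used for unconstrained subgradient sequences in~\cite{lai}. The envelope in Theorem~\ref{thm:const} follows~\cite{dd}, and regularity at generic margins follows the idea of~\cite{bhp}.

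\section{Problem Formulation}
\label{sec:problem}

Fix states $x_i$, demonstrations $\bar u_i$, and nonempty closed safe action sets $\mathcal C_i$, for $i=1,\dots,N$. The demonstrations may be unsafe. For weights $\theta\in\R^n$, write $v_i(\theta)=\pi_\theta(x_i)$ and define
\begin{align*}
J(\theta)&=\frac1{2N}\sum_i\|v_i(\theta)-\bar u_i\|^2,\\
\Phi(\theta)&=\frac1{2N}\sum_i\dist^2(v_i(\theta),\mathcal C_i).
\end{align*}
The problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\Safe}J(\theta),\qquad \Safe=\{\theta:\Phi(\theta)=0\}.
\end{equation}

Call a map, possibly set-valued, \emph{tame} if it is locally bounded and has a subanalytic graph. A \emph{conservative field}~\cite{bp} for a locally Lipschitz $f$ is a locally bounded map $D$ with closed graph and nonempty values such that, along every absolutely continuous curve $y$ and for almost every $s$,
\begin{equation}\label{eq:chain}
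(f\circ y)'(s)=\langle d,y'(s)\rangle\quad\text{for all }d\in D(y(s)).
\end{equation}
Conservative Jacobians are defined in the same way.

\begin{assumption}[Tame problem]\label{asm:tame}
Each $\mathcal C_i$ is subanalytic. Each $v_i$ is tame and locally Lipschitz, and the Jacobians used in training belong to a tame conservative Jacobian $\mathcal G_i$.
\end{assumption}

Assumption~\ref{asm:tame} is in force throughout. It covers backpropagation through any finite composition of analytic functions and maxima~\cite{bp}, and closed sets described by finitely many inequalities in such functions. With $\Pi_i$ the set of nearest points in $\mathcal C_i$, let
\begin{align*}
D_J&=\tfrac1N\textstyle\sum_i\conv\{G^\top(v_i-\bar u_i):G\in\mathcal G_i\},\\
D_\Phi&=\tfrac1N\textstyle\sum_i\conv\{G^\top(v_i-\hat u):G\in\mathcal G_i,\ \hat u\in\Pi_i(v_i)\}.
\end{align*}
Clarke subdifferentials of tame locally Lipschitz functions are conservative, and sums, compositions, and convex hulls preserve this property~\cite{bp}. Hence $D_J$ and $D_\Phi$ are tame conservative fields. Put
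\[
E_\lambda=J+\lambda\Phi,\qquad D_\lambda=D_J+\lambda D_\Phi .
\]

Interleaved training with refreshed targets~\cite{cao} is
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{t,0}&=\theta_t-\eta_tg_t,\\
\theta_{t,k+1}&=\theta_{t,k}-\beta_tg_{t,k},\qquad 0\le k<K_t,\\
\theta_{t+1}&=\theta_{t,K_t}.
\end{aligned}
\end{equation}
Here $g_t$ averages $G^\top(v_i-\bar u_i)$ over a minibatch, and $g_{t,k}$ averages $G^\top(v_i-\hat u)$, each at the current weights. Minibatches are drawn uniformly and independently, and ties are broken by a fixed measurable rule. The conditional means therefore lie in $D_J$ and $D_\Phi$. Unless stated otherwise, $\beta_t>0$ and $K_t\ge1$ are deterministic. We take
\begin{equation}\label{eq:steps}
\eta_t=\eta_0(t+1)^{-a},\quad 0<a\le1,\qquad \lambda_t=K_t\beta_t/\eta_t,
\end{equation}
and call $\lambda_t$ the \emph{safety budget}.

A point $\bar\theta\in\Safe$ is an \emph{AKKT point} if there are $y_j\to\bar\theta$ and $\Lambda_j\ge0$ with
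\begin{equation}\label{eq:akkt}
\dist(0,D_{\Lambda_j}(y_j))\to0.
\end{equation}
This is the penalty form of the condition in~\cite{akkt}. The multipliers $\Lambda_j(v_i-\hat u)/N$ are outward normals to $\mathcal C_i$, and they may diverge. Every local solution $\bar\theta$ of~\eqref{eq:problem} is an AKKT point: minimize $E_\lambda+\|\cdot-\bar\theta\|^2$ near $\bar\theta$, let $\lambda\to\infty$, and use that $D_\lambda$ contains the Clarke subdifferential.

A run is \emph{bounded} if all its iterates, including those inside blocks, are bounded. We then fix a closed ball $B$ containing their unit neighborhood. Constants $C$ may depend on the problem, the schedule, and the run, but not on time. On balls, our objects are globally subanalytic, or \emph{definable}. We use the following published facts.
\begin{itemize}
\item[(F1)] First-order formulas preserve definability. Definable subsets of $\R$ are finite unions of points and intervals. Definable choice, $C^1$ curve selection, and $C^2$ cell decomposition hold~\cite{vdm}.
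\item[(F2)] A positive definable function of $\epsilon>0$ is asymptotic to $c\epsilon^q$ as $\epsilon\to0$, for some $c>0$ and rational $q$~\cite{vdm}.
\item[(F3)] A definable function on $I\times(0,1)$, with $I$ an open interval, is on some smaller rectangle $I'\times(0,\epsilon')$ either zero or of the form $\epsilon^qF(s,\epsilon^{1/k})$. Here $F$ is analytic up to $\epsilon=0$ and $F(s,0)\ne0$~\cite{pawlucki}.
\item[(F4)] Let $f$ be tame with a tame conservative field $D$. Then $f$ has finitely many \emph{critical values} on $B$, that is, values at points where $0\in D$. There are also closed definable sets $\emptyset=X_{-1}\subseteq\dots\subseteq X_n=\R^n$ such that $X_l\setminus X_{l-1}$ is empty or a $C^1$ manifold of dimension $l$. Near $B$, $f$ is $C^1$ on each manifold and
\begin{equation}\label{eq:proj}
P_yd=\nabla_Xf(y)\quad\text{for all }d\in D(y).
\end{equation}
Here $P_y$ projects onto the tangent space and $\nabla_X$ is the gradient along the manifold~\cite{bp}.
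\end{itemize}
By common refinement, we use the same sets $X_l$ for $J$ and $\Phi$.

\section{Stationarity in Weight Space}

We first reduce the problem to a descent estimate. We then prove that estimate for vanishing and for constant safety steps.

\subsection{Geometry Near the Safe Set}

We begin with a {\L}ojasiewicz inequality; see also~\cite{bp}.

\begin{lemma}\label{lem:loj}
There is $\vartheta\in[1/2,1)$ such that $\|d\|\ge\Phi(\theta)^\vartheta$ whenever $\theta\in B$, $d\in D_\Phi(\theta)$, and $\Phi(\theta)$ is small enough. Consequently, if $y_j\in B$, $\Phi(y_j)\to0$, and $p_j\in D_{\Lambda_j}(y_j)$ with $\Lambda_j\ge0$, then
\begin{equation}\label{eq:comp}
\Lambda_j\Phi(y_j)=o(1)\,(1+\|p_j\|).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that, for some $M$, the inequality $\|d\|\le M\Phi(\theta)$ holds at arbitrarily small positive values of $\Phi$. Curve selection gives a $C^1$ curve of such pairs on which $\varphi(s)=\Phi(\theta(s))$ satisfies $\varphi(0)=0<\varphi(s)$ for $s>0$. By~\eqref{eq:chain}, $\varphi'\le C\varphi$ almost everywhere, which forces $\varphi=0$. Thus the supremum of $\Phi/\|d\|$ over $0<\Phi\le\epsilon$ tends to zero with $\epsilon$. By (F2), it is at most $\epsilon^{1-\vartheta}$ for a suitable $\vartheta$. For~\eqref{eq:comp}, write $p_j=g_j+\Lambda_jd_j$ with $g_j\in D_J(y_j)$ bounded.
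\end{proof}

For $\theta\in\Safe$, let $\mathcal N(\theta)$ consist of all limits of $\Lambda_jd_j$ with $\Lambda_j\ge0$, $d_j\in D_\Phi(y_j)$, and $y_j\to\theta$. These are the limiting safety corrections. They are orthogonal to motion within the safe set, however degenerate the constraints are.

\begin{proposition}[Orthogonality of limiting corrections]\label{prop:thom}
Let $y(s)\in\Safe\cap B$ and $\xi(s)\in\mathcal N(y(s))$ be definable. Then $\langle\xi(s),y'(s)\rangle=0$ for all but finitely many $s$. In particular, $J$ takes finitely many values on the AKKT points in $B$.
\end{proposition}

\begin{proof}
Otherwise the inner product is nonzero on an interval. By~\eqref{eq:comp}, applied on a larger ball, and definable choice, there are definable functions $\theta$, $\lambda>0$, and $d\in D_\Phi(\theta)$ of $(s,\epsilon)$ with
\[
\|\theta-y(s)\|+\|\lambda d-\xi(s)\|+\lambda\Phi(\theta)\le\epsilon .
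\]
Apply (F3) to $\lambda$, to $\lambda\Phi(\theta)$, and to the coordinates of $\theta$ and $d$. On a smaller rectangle, as $\epsilon\to0$, we obtain $\partial_s\theta\to y'$, $\partial_s(\lambda\Phi(\theta))\to0$, and $\partial_s\lambda/\lambda=O(1)$. By~\eqref{eq:chain} and continuity,
\[
\langle\lambda d,\partial_s\theta\rangle
=\partial_s(\lambda\Phi(\theta))-\lambda\Phi(\theta)\frac{\partial_s\lambda}{\lambda}\to0 .
\]
The left side tends to $\langle\xi,y'\rangle\ne0$, a contradiction.

Every AKKT point satisfies $0\in D_J+\mathcal N$. If $J$ took infinitely many values on this definable set, we could choose $y(s)$ and $g(s)\in D_J(y(s))$ definably on an interval, with $J(y(s))=s$ and $-g(s)\in\mathcal N(y(s))$. Then $1=\langle g,y'\rangle=0$ almost everywhere.
\end{proof}

The next lemma is the usual crossing argument of stochastic approximation.

\begin{lemma}\label{lem:scalar}
Let $e_m$ be bounded, $A_m\ge0$, and $e_{m+1}\le e_m-A_m+o(1)$. Suppose there is a finite set $V$ such that $\dist(e_m,V)\to0$ along every subsequence on which $A_m\to0$. Then $e_m$ converges and $A_m\to0$.
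\end{lemma}

\begin{proof}
If $e_m$ does not converge, choose a nondegenerate closed interval $I$ that avoids $V$ and lies strictly between its lower and upper limits. For large $m$ with $e_m\in I$, the number $A_m$ is bounded away from zero, so $e_{m+1}<e_m$. Upward jumps are eventually shorter than $I$. The sequence therefore cannot cross $I$ upward infinitely often, a contradiction. Convergence of $e_m$ gives $A_m\to0$.
\end{proof}

Divide the iterations into \emph{epochs} $I_m=\{t_m,\dots,t_{m+1}-1\}$, each ending as soon as its \emph{duration} $\sum\eta_t$ reaches $1$. Late epochs have duration at most $2$, and~\eqref{eq:steps} gives $t_{m+1}\le Ct_m$.

\begin{proposition}[Descent criterion]\label{prop:criterion}
Consider a bounded run. Suppose there are $e_m,A_m,\Lambda_m\ge0$, points $y_m\in B$ with $\Phi(y_m)\to0$, and $p_m\in D_{\Lambda_m}(y_m)$ such that
\begin{equation}\label{eq:crit1}
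e_{m+1}\le e_m-A_m+o(1)(1+e_m),
\end{equation}
\begin{multline}\label{eq:crit2}
\|p_m\|^2+|e_m-E_{\Lambda_m}(y_m)|+\max_{t\in I_m}\|\theta_t-y_m\|^2\\
\le CA_m+o(1)(1+e_m).
\end{multline}
Then $J(\theta_t)$ converges and every limit point is an AKKT point.
\end{proposition}

\begin{proof}
By~\eqref{eq:comp}, $E_{\Lambda_m}(y_m)\le C+\|p_m\|^2$ for large $m$. Hence~\eqref{eq:crit2} gives $e_m\le C'(1+A_m)$ for some $C'\ge1$. Then~\eqref{eq:crit1} gives $e_{m+1}\le(1-1/(2C'))e_m+2$, so $e_m$ is bounded.

Along a subsequence with $A_m\to0$, we have $p_m\to0$, so the limit points of $y_m$ are AKKT points. Moreover, $e_m-J(y_m)\to0$ by~\eqref{eq:comp} and~\eqref{eq:crit2}. Proposition~\ref{prop:thom} and Lemma~\ref{lem:scalar} now show that $e_m$ converges and that $A_m\to0$ along the whole sequence. The last term on the left of~\eqref{eq:crit2} transfers both conclusions from $y_m$ to $\theta_t$.
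\end{proof}

\subsection{Vanishing Safety Steps}

\begin{assumption}[Slowly growing budget]\label{asm:slow}
The sequence $\lambda_t$ is nondecreasing, $\lambda_t\to\infty$, and $\lambda_{2t}/\lambda_t\to1$.
\end{assumption}

This holds for $\beta_t\propto\eta_t$ and $K_t=\lceil c\log(t+2)\rceil$, with any $c>0$. It implies $\lambda_t=t^{o(1)}$ and $\lambda_{t_{m+1}}/\lambda_{t_m}\to1$.

A step across a kink need not decrease $E_{\lambda_t}$, and every error is amplified by $\lambda_t$. We will group the iterations so that their total error is polynomially small in $t$. Such an error survives multiplication by any fixed power of $\lambda_t$.

\begin{lemma}[Flatness at polynomial scales]\label{lem:flat}
There is $q\ge1$ such that the following holds for all small $\epsilon>0$ and $f\in\{J,\Phi\}$. Let $y\in X_l\cap B$ satisfy $\dist(y,X_{l-1})\ge\epsilon$, and let $U$ be the closed ball of radius $\epsilon^q$ about $y$.
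\begin{itemize}
\item[(a)] $\|P_yd-\nabla_Xf(y)\|\le\epsilon$ for all $d\in\conv D_f(U)$.
\item[(b)] For $y'\in X_l\cap U$, both $\|(I-P_y)(y'-y)\|$ and $|f(y')-f(y)-\langle\nabla_Xf(y),y'-y\rangle|$ are at most $\epsilon\|y'-y\|$.
\item[(c)] There is $\hat y\in B$ within $\epsilon$ of $y$, the same for both $f$, such that every element of $\conv D_f(U)$ is within $\epsilon$ of $D_f(\hat y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\epsilon$ and $l$. The conditions on $d$ in (a) and (c) are convex, so the convex hulls can be dropped. The admissible points $y$ form a compact subset of the manifold $X_l\setminus X_{l-1}$.

If no positive radius worked, one of the claims would fail along admissible points $y_j\to y_\infty$ with radii tending to zero. For large $j$, however, (c) holds with $\hat y=y_\infty$, since $D_f$ is locally bounded with closed graph. Claim (a) holds for the same reason, using~\eqref{eq:proj} and continuity of $P_y$ and $\nabla_Xf$ on the manifold. Claim (b) holds because, near $y_\infty$, the set $X_l$ is a $C^1$ manifold on which $f$ is $C^1$.

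The supremum of the valid radii in $(0,1]$ is thus a positive definable function of $\epsilon$. Apply (F2).
\end{proof}

\begin{theorem}[Nonsmooth networks and nonconvex sets]\label{thm:main}
Under Assumptions~\ref{asm:tame} and~\ref{asm:slow}, almost surely every bounded run of~\eqref{eq:alg}--\eqref{eq:steps} has the following properties.
\begin{itemize}
\item[(i)] $\Phi(\theta_t)$ converges, and some limit point $\bar\theta$ satisfies $0\in D_\Phi(\bar\theta)$.
\item[(ii)] If $\lim\Phi(\theta_t)=0$, then $J(\theta_t)$ converges and every limit point is an AKKT point of~\eqref{eq:problem}.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a late epoch, and write $T=t_m$ and $\Lambda=\lambda_T\ge1$.

\textit{Step 1: Noise.} Subtract from each step its conditional mean, and set the difference to zero if the step starts outside a given ball. These martingale increments are bounded by $C$ times the step size. The squared step sizes in the epoch sum to
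\[
\textstyle\sum_t(\eta_t^2+K_t\beta_t^2)\le\sum_t\eta_t^2(1+\lambda_t^2)\le C\Lambda^2T^{-a}.
\]
By the maximal Azuma inequality, the noise over every subinterval has norm at most $T^{-a/4}$, except with probability $C\exp(-T^{a/2}/(C\Lambda^2))$. These probabilities are summable. Using countably many balls, we conclude that almost surely the bound holds in all late epochs of any bounded run. The rest of the proof is deterministic.

\textit{Step 2: Windows.} Set $\epsilon_0=T^{-c}$ with $c=a/(5(q+2)^{n+1})$. For $0\le l\le n$, set
\[
h_l=\epsilon_l^{q+1},\qquad r_l=\epsilon_l^{q+2},\qquad\epsilon_{l+1}=r_l/2 .
\]
For large $T$ we have $r_n\ge T^{-a/4}$. Thus $r_n$ bounds the noise, the step $\eta_T$, and the distance $C\Lambda\eta_T$ traveled in one iteration. Also, $\Lambda^j\epsilon_0\to0$ for every fixed $j$.

Partition the epoch into windows as follows. Given the starting index $s$ of a window, its \emph{level} is the least $l$ with $\dist(\theta_s,X_l)\le r_l$. Let $s'-1$ be the \emph{last} index $t\ge s$ in the epoch such that
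\[
\eta_s+\dots+\eta_{t-1}\le h_l\quad\text{and}\quad\dist(\theta_t,X_l)\le r_l.
\]
The window is $\{s,\dots,s'-1\}$, and the next starts at $s'$. Let $\tau\le2h_l$ be its duration and put $\delta=\epsilon_l\tau+r_l$.

Because the last such index was chosen, two windows of level $l$ start more than $h_l$ apart in duration. There are therefore at most $3/h_l$ of them. Summing over all windows,
\begin{equation}\label{eq:budget}
\textstyle\sum\delta\le2\epsilon_0+3\sum_lr_l/h_l\le C\epsilon_0 .
\end{equation}

\textit{Step 3: Descent in a window.} Let $y,y'\in X_l$ be nearest to $\theta_s,\theta_{s'}$. Then $\|y-\theta_s\|\le r_l$ and $\|y'-\theta_{s'}\|\le2r_l$. For $l\ge1$, minimality of the level gives $\dist(y,X_{l-1})\ge r_{l-1}-r_l\ge\epsilon_l$. All iterates of the window, and $y'$, lie within $3r_l+C\Lambda\tau\le\epsilon_l^q$ of $y$. Lemma~\ref{lem:flat} therefore applies with $\epsilon=\epsilon_l$.

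Let $\Delta=\theta_{s'}-\theta_s$ and $\bar\lambda=\tau^{-1}\sum_{s\le t<s'}\eta_t\lambda_t$. Adding the steps gives $\|\Delta+\tau w\|\le r_l$ for some
\[
w\in\conv D_J(U)+\bar\lambda\conv D_\Phi(U).
\]
Put $p=\nabla_XE_{\bar\lambda}(y)$. Part (a) of the lemma gives $\|P_y\Delta+\tau p\|\le C\Lambda\delta$, and part (b) gives $\|(I-P_y)\Delta\|\le C\Lambda\delta$. Hence
\begin{equation}\label{eq:motion}
\|\Delta+\tau p\|+\tau\|w-p\|\le C\Lambda\delta .
\end{equation}
For $f\in\{J,\Phi\}$, part (b) and Lipschitz continuity give $f(\theta_{s'})-f(\theta_s)=\langle\nabla_Xf(y),\Delta\rangle+O(\Lambda\delta)$. Combining this with~\eqref{eq:motion},
\begin{equation}\label{eq:window}
E_{\bar\lambda}(\theta_{s'})-E_{\bar\lambda}(\theta_s)=-\tau\|p\|^2+O(\Lambda^2\delta).
\end{equation}

\textit{Step 4: Descent in an epoch.} Write $e(t)=E_{\lambda_t}(\theta_t)$ and $e_m=e(T)$. Let $A_m=\sum\tau\|p\|^2$ over the windows, and let $M$ be the maximum of $e$ over their endpoints. Since $J\ge0$, replacing the left side of~\eqref{eq:window} by $e(s')-e(s)$ changes it by at most $(\lambda_{s'}-\lambda_s)M/\Lambda$. These changes sum to $o(1)M$. By~\eqref{eq:budget}, $M\le e_m+o(1)(1+M)$, so $M\le2e_m+1$. At every endpoint $s$, including $t_{m+1}$, we obtain
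\begin{equation}\label{eq:epoch}
e(s)=e_m-\sum_{\text{windows before }s}\tau\|p\|^2+o(1)(1+e_m).
\end{equation}
This proves~\eqref{eq:crit1}. Motion inside one window is $o(1)$, so~\eqref{eq:budget} and~\eqref{eq:motion} bound the diameter of the epoch by
\begin{equation}\label{eq:diam}
\textstyle\sum\tau\|p\|+o(1)\le\sqrt{2A_m}+o(1).
\end{equation}

\textit{Step 5: A nearly stationary point.} By~\eqref{eq:budget}, the windows with $\delta>\sqrt{\epsilon_0}\,\tau$ have total duration $o(1)$. Some other window therefore has $\|p\|^2\le2A_m$. In that window, $w-p=o(1)$ by~\eqref{eq:motion}. Set $\Lambda_m=\bar\lambda$ and take $y_m=\hat y$ from Lemma~\ref{lem:flat}(c). Then there is $p_m\in D_{\Lambda_m}(y_m)$ with
\begin{equation}\label{eq:witness}
\|p_m\|\le\sqrt{2A_m}+o(1),\qquad\|y_m-\theta_s\|\le2\epsilon_0 .
\end{equation}
Moreover, $E_{\Lambda_m}(y_m)=(1+o(1))e(s)+o(1)$. Together with~\eqref{eq:epoch} and~\eqref{eq:diam}, this proves~\eqref{eq:crit2}. Proposition~\ref{prop:criterion} gives (ii).

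\textit{Step 6: The safety loss.} Steps 1--5 established their estimates without assuming $\Phi(\theta_t)\to0$. Divide~\eqref{eq:epoch} by $\Lambda$ and use $e_m=O(\Lambda)$. This gives
\[
\Phi(\theta_{t_{m+1}})=\Phi(\theta_T)-A_m/\Lambda+o(1),
\]
and shows that $\Phi$ varies by at most $A_m/\Lambda+o(1)$ over the epoch. Along any subsequence with $A_m/\Lambda\to0$, \eqref{eq:witness} gives $p_m/\Lambda_m\to0$. The limit points of $y_m$ are then critical for $\Phi$, and $\Phi(y_m)-\Phi(\theta_T)\to0$. By (F4) and Lemma~\ref{lem:scalar}, $\Phi(\theta_{t_m})$ converges and $A_m/\Lambda\to0$. Since the limit points of $y_m$ are limit points of the run, (i) follows.
\end{proof}

By (F4), the positive critical values of $\Phi$ on $B$ are bounded away from zero. Case (ii) therefore applies whenever $\liminf\Phi(\theta_t)$ is below all of them. The other case cannot be excluded in general, since an unsafe network may start where all its derivatives vanish.

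The exponent $c$ depends on the problem and may be extremely small. A logarithmic budget is eventually slower than every positive power of $t$, so it can be used without knowing $c$.

\subsection{Constant Safety Steps}

A constant $\beta$ makes $\lambda_t$ grow polynomially, so the preceding argument no longer applies. For a smooth network and convex sets, we use instead that the negative curvature of $\Phi$ is only $O(\sqrt\Phi)$.

\begin{theorem}[Constant safety steps]\label{thm:const}
Let Assumption~\ref{asm:tame} hold with convex $\mathcal C_i$ and $\mathcal G_i=\{Dv_i\}$, where each $Dv_i$ is locally Lipschitz. Use full gradients in~\eqref{eq:alg}, with $a<1$ and a nondecreasing $K_t\ge1$ satisfying $K_{2t}/K_t\to1$. Consider a bounded run with $\beta_t=\beta\le1/L$, where $\nabla\Phi$ is $L$-Lipschitz on a ball containing the run. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold.
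\end{theorem}

\begin{proof}
We have $K_t=t^{o(1)}$ and $t_{m+1}/t_m\to1$. Thus $\eta_t$, $K_t$, and $\lambda_t$ vary by factors $1+o(1)$ over an epoch. We omit their indices in estimates where this is harmless.

\textit{Step 1: Feasibility.} Let $S_t=\sum_{k<K_t}\|\nabla\Phi(\theta_{t,k})\|^2$. The imitation step raises $\Phi$ by at most $C\eta_t\|\nabla\Phi(\theta_{t,0})\|+C\eta_t^2$. The block decreases it monotonically, by at least $\beta S_t/2$ in total. With $\varphi_t=\Phi(\theta_t)$, Young's inequality gives
\begin{equation}\label{eq:phi}
\varphi_{t+1}\le\varphi_t-\beta S_t/4+C\eta_t^2 .
\end{equation}
Lemma~\ref{lem:scalar} and (F4) prove (i).

Assume now that $\varphi_t\to0$. Since $S_t\ge\frac12\|\nabla\Phi(\theta_t)\|^2-C\eta_t^2$, Lemma~\ref{lem:loj} gives, for large $t$,
\[
\varphi_{t+1}\le\varphi_t-\tfrac\beta8\varphi_t^{2\vartheta}+C\eta_t^2 .
\]
We claim that $\varphi_t\le\bar\varphi_t:=M\eta_t^{1/\vartheta}$ for a large $M$. If $\varphi_t\le\bar\varphi_t/2$, then $\varphi_{t+1}\le\bar\varphi_t/2+C\eta_t^2\le\bar\varphi_{t+1}$. If $\bar\varphi_t/2<\varphi_t\le\bar\varphi_t$, the decrease is at least $(\beta M/16-C)\eta_t^2$. This exceeds $\bar\varphi_t-\bar\varphi_{t+1}=M\,o(\eta_t^2)$. Both implications hold for all large $M$ beyond an index independent of $M$. Enlarging $M$ to start the induction proves the claim.

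Since $\sqrt\Phi$ is Lipschitz on $B$ and the block decreases $\Phi$, it follows that $\lambda_t\Phi\to0$ along all iterates. Let $R_t=\max_k\|\theta_{t,k}-\theta_t\|$, so that $R_t\le C\eta_t+\beta\sqrt{K_tS_t}$. Summing~\eqref{eq:phi} and using $\varphi_t=O(\eta_t)$ yields
\begin{equation}\label{eq:R}
\textstyle\sum_{t\in I_m}R_t^2\le CK\eta .
\end{equation}

\textit{Step 2: Comparison with a fixed point.} Put $\rho_t=\sqrt{\lambda_t}$, so that $\eta_t\rho_t\to0$. For a step $z^+=z-h\nabla f(z)$ with $h$ at most the inverse smoothness constant, the descent lemma gives, for every $u\in B$,
\begin{multline*}
\|z^+-u\|^2\le\|z-u\|^2-2h\,(f(z^+)-f(u))\\
+2h\,[f(z)+\langle\nabla f(z),u-z\rangle-f(u)].
\end{multline*}
For $f=J$, the bracket is at most $C\|z-u\|^2$. For $f=\Phi$, it is at most $C\sqrt{\Phi(z)}\|z-u\|^2$, by convexity of $\dist^2(\cdot,\mathcal C_i)$ and the Lipschitz bound on $Dv_i$.

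Over one iteration, these coefficients sum to at most $C\eta_t(1+\lambda_t\max\sqrt\Phi)=o(\eta_t\rho_t)$. Add the inequalities, using $\|z-u\|^2\le2\|\theta_t-u\|^2+2R_t^2$, $\Phi(\theta_{t,k})\ge\Phi(\theta_{t+1})$, and $J(\theta_{t,0})\ge J(\theta_{t+1})-CR_t$. For large $t$,
\begin{multline}\label{eq:evi}
\|\theta_{t+1}-u\|^2\le(1+\eta_t\rho_t/2)\|\theta_t-u\|^2\\
-2\eta_t\,(E_{\lambda_t}(\theta_{t+1})-E_{\lambda_t}(u))+\omega_t/\rho_t,
\end{multline}
where $\omega_t=\eta_t\rho_t^2R_t^2+C\eta_t\rho_tR_t$. By~\eqref{eq:R} and Cauchy--Schwarz, $\sum_{I_m}\omega_t\le C(K^2\eta+K\sqrt\eta)\to0$. The numbers $\tilde\omega_t=\omega_t+\lambda_{t+1}/\lambda_t-1$ also have vanishing epoch sums.

\textit{Step 3: Descent of an envelope.} Define
\[
\Psi_t(\theta)=\min_{u\in B}\Bigl\{E_{\lambda_t}(u)+\frac{\rho_t}2\|\theta-u\|^2\Bigr\}.
\]
Let $u_t$ attain $\psi_t=\Psi_t(\theta_t)$, and put $w_t=\rho_t(\theta_t-u_t)$. Since $\psi_t\le E_{\lambda_t}(\theta_t)\le C$, we have $u_t-\theta_t\to0$. Thus $u_t$ is eventually interior to $B$, and $w_t=\nabla E_{\lambda_t}(u_t)$.

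Take $u=u_t$ in~\eqref{eq:evi}, multiply by $\rho_t/2$, and add $E_{\lambda_t}(u_t)=\psi_t-\|w_t\|^2/(2\rho_t)$. Since $\Psi_t\le E_{\lambda_t}$ on $B$,
\[
(1+\eta_t\rho_t)(\Psi_t(\theta_{t+1})-\psi_t)\le-\tfrac14\eta_t\|w_t\|^2+\tfrac12\omega_t .
\]
Also $\Psi_{t+1}\le(\lambda_{t+1}/\lambda_t)\Psi_t$. For a fixed constant $C_0$, we obtain
\[
\psi_{t+1}\le\psi_t-\tfrac18\eta_t\|w_t\|^2+C_0\tilde\omega_t .
\]
Set $e_m=\psi_{t_m}$ and $A_m=e_m-e_{m+1}+C_0\sum_{I_m}\tilde\omega_t$. Then~\eqref{eq:crit1} holds, $\sum_{I_m}\eta_t\|w_t\|^2\le8A_m$, and $|\psi_t-e_m|\le A_m+o(1)$ on $I_m$. Choose $t\in I_m$ minimizing $\|w_t\|$, and put $(y_m,p_m,\Lambda_m)=(u_t,w_t,\lambda_t)$. This bounds the first two terms in~\eqref{eq:crit2}.

\textit{Step 4: Diameter of an epoch.} Fix $s\in I_m$ and write $Y_t=\|\theta_t-u_s\|^2$. For $t\ge s$, optimality of $u_s$ gives
\begin{multline*}
E_{\lambda_t}(u_s)-E_{\lambda_t}(\theta_{t+1})\\
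\le\rho_s(Y_{t+1}+Y_s)+C(\lambda_t/\lambda_s-1).
\end{multline*}
Insert this into~\eqref{eq:evi}. Over a duration of at most $6/\rho$, the discrete Gr\"onwall inequality yields $Y_{s'}\le C(Y_s+\rho^{-1}\sum_{s\le t<s'}\tilde\omega_t)$. Hence
\begin{equation}\label{eq:slot}
\|\theta_{s'}-\theta_s\|\le\frac{C\|w_s\|}{\rho}+C\Bigl(\frac1\rho\sum_{s\le t<s'}\tilde\omega_t\Bigr)^{1/2}.
\end{equation}
Split the epoch into at most $2\rho$ intervals with durations in $[1/\rho,3/\rho]$. In each, select an index minimizing $\|w_t\|$. Summing~\eqref{eq:slot} between consecutive selected indices gives at most
\[
\textstyle C\sum_{I_m}\eta_t\|w_t\|+o(1)\le C\sqrt{A_m}+o(1).
\]
One interval contains $O(1/(\rho\eta))$ iterations, so~\eqref{eq:R} bounds its diameter by $C\sqrt{K/\rho}\to0$. This completes~\eqref{eq:crit2}, and Proposition~\ref{prop:criterion} gives (ii).
\end{proof}

Theorem~\ref{thm:const} allows every constant block length. In both theorems, a generic weight decay gives convergence of the weights themselves.

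\begin{corollary}[A single limit]\label{cor:single}
Add $\frac\mu2\|\theta-\theta_c\|^2$ to $J$, with $\mu>0$. For Lebesgue-almost every $\theta_c$, the runs in case (ii) of Theorem~\ref{thm:main} or~\ref{thm:const} converge to a single AKKT point of the modified problem.
\end{corollary}

\begin{proof}
Both proofs apply unchanged to the modified objective. For the original $J$, let $\Gamma$ be the set of pairs $(\theta,z)$ with $\theta\in\Safe\cap B$ and $z\in D_J(\theta)+\mathcal N(\theta)$. Decompose $\Gamma$ into $C^2$ cells on which $J$ is $C^2$. By~\eqref{eq:chain} and Proposition~\ref{prop:thom}, $\sum_jz_j\,d\theta_j=dJ$ on each cell. The symplectic form $\sum_jdz_j\wedge d\theta_j$ thus vanishes there, so $\dim\Gamma\le n$.

Consequently, almost every fiber of the map $(\theta,z)\mapsto\theta+z/\mu$ on $\Gamma$ is finite. Each AKKT point of the modified problem in $B$ comes from the fiber over $\theta_c$. Exhaust $\R^n$ by countably many balls. The limit set is then finite, and it is connected because $\theta_{t+1}-\theta_t\to0$.
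\end{proof}

\subsection{Arbitrary Budgets at Generic Margins}

Filters often enforce a tightened constraint. Suppose that $\mathcal C_i=\{u:b_i(u)\le-\gamma\}$, where $b_i$ is tame and locally Lipschitz. The function $b(\theta)=\max_ib_i(v_i(\theta))$ has the tame conservative field
\[
D_b=\conv\{G^\top\zeta:\ b_i(v_i)=b,\ G\in\mathcal G_i,\ \zeta\in\partial b_i(v_i)\},
\]
where $\partial$ is the Clarke subdifferential. Call the margin $\gamma$ \emph{regular} if $-\gamma$ is not a critical value of $b$. By (F4), all but countably many margins are regular. A \emph{KKT point} is a point of $\Safe$ with
\[
0\in D_J(\theta)+\mu D_b(\theta),\quad\mu\ge0,\quad\mu\,(b(\theta)+\gamma)=0 .
\]

\begin{theorem}[Any sufficient budget]\label{thm:margin}
Let Assumption~\ref{asm:tame} hold, let $\gamma$ be regular, and keep the imitation steps of~\eqref{eq:alg}--\eqref{eq:steps}. Choose the finite block lengths, the safety minibatches, and uniformly bounded nonnegative safety step sizes by any rule based on the past. Almost surely, if the run is bounded and $\Phi\to0$ along all its iterates, then $J(\theta_t)$ converges and every limit point is a KKT point.
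\end{theorem}

\begin{proof}
On $\Safe$, let $F=D_J$ where $b<-\gamma$, and $F=\conv(D_J\cup D_b)$ where $b=-\gamma$. This map is locally bounded, with closed graph and convex values. Since $\gamma$ is regular, its zeros are exactly the KKT points.

Consider late nonzero safety steps whose starting points converge to $\bar\theta\in\Safe$. Any index with a nonzero residual in infinitely many of them satisfies $b_i(v_i(\bar\theta))=b(\bar\theta)=-\gamma$. As $0\notin D_b(\bar\theta)$, we have $0\notin\partial b_i$ near $v_i(\bar\theta)$. Clarke's multiplier rule~\cite{clarke}, applied to the nearest-point problem, shows that $v_i-\hat u$ is a nonnegative multiple of an element of $\partial b_i(\hat u)$.

Each such step therefore equals $-\alpha w$, where $\alpha>0$ and the vectors $w$ accumulate in $D_b(\bar\theta)$. They are bounded away from zero and the residuals vanish, so $\alpha\to0$. By compactness, all late nonzero safety steps have this form, with $\alpha\to0$ and with $(\theta,w)$ approaching the graph of $F$.

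Give these steps duration $\alpha$, give imitation steps duration $\eta_t$, and interpolate linearly. Cut the path into pieces of unit duration. Each piece meets boundedly many epochs, so its imitation noise tends to zero as in Step 1 of Theorem~\ref{thm:main}. By Arzel\`a--Ascoli and the closure theorem for convex-valued differential inclusions~\cite{aubin,bhs}, any sequence of late pieces has a subsequence converging uniformly to a Lipschitz curve $y$ in $\Safe$ with $y'\in-F(y)$ almost everywhere.

At almost every time with $b(y)=-\gamma$, the function $b\circ y$ has zero derivative, since it is at its maximum. By~\eqref{eq:chain}, $D_b(y)$ is then orthogonal to $y'$. Hence, almost everywhere, $\sigma\langle g,y'\rangle=-\|y'\|^2$ for some $\sigma\in[0,1]$ and $g\in D_J(y)$. It follows that $(J\circ y)'\le-\|y'\|^2$.

Let $e_m$ be the value of $J$ at the start of piece $m$, and let $A_m$ be the squared diameter of that piece. We have shown that $e_{m+1}\le e_m-A_m+o(1)$. Along a subsequence with $A_m\to0$, the limit curves are constant and so are KKT points. Along any definable curve of KKT points, $(J\circ y)'=-\mu\,(b\circ y)'=0$ almost everywhere. As in Proposition~\ref{prop:thom}, $J$ thus takes finitely many values on the KKT points in $B$. Lemma~\ref{lem:scalar} completes the proof.
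\end{proof}

Regularity cannot always be arranged. If some $\mathcal C_i$ has empty interior, as when a state admits only one safe action, then $0\in D_b$ throughout $\Safe$ and any further tightening is infeasible. Theorems~\ref{thm:main} and~\ref{thm:const} still apply in that case.

\section{Connection with Projection and Fused Penalties}

Let $v$ and $\bar u$ stack the outputs and demonstrations. For convex safe sets, the constrained optimum in output space is the projection $v^\star$ of $\bar u$ onto $\mathcal C=\prod_i\mathcal C_i$. The bound in~\cite{cao} on the asymptotic distance to $v^\star$ is
\[
\frac{\kappa+\kappa_S}{1-\kappa-\kappa_S}\,\dist(\bar u,\mathcal C).
\]
With a decaying imitation step and a nonsingular tangent kernel, the distance tends to zero, whatever the relative errors.

\begin{corollary}[Exact constrained optimum]\label{cor:opt}
Consider a run covered by Theorem~\ref{thm:main} or~\ref{thm:const}, with convex $\mathcal C_i$. Suppose that near each limit point, $v$ is $C^1$, $\mathcal G_i=\{Dv_i\}$, and $Dv\,Dv^\top\succ0$. Then $v(\theta_t)\to v^\star$.
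\end{corollary}

\begin{proof}
Write $r=v-\Pi_{\mathcal C}(v)$. At the limit point given by (i), $Dv^\top r=0$, so $r=0$ and (ii) applies. At any limit point $\bar\theta$, \eqref{eq:akkt} and the rank condition give $\Lambda_jr(y_j)\to\bar u-v(\bar\theta)$. The normal cone of $\mathcal C$ has closed graph, so $\bar u-v(\bar\theta)$ is normal to $\mathcal C$ at $v(\bar\theta)$. Thus $v(\bar\theta)=v^\star$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses only sums of nearby steps. It therefore also covers fused training, meaning stochastic gradient descent on $J+\lambda_t\Phi$ under Assumption~\ref{asm:slow}. In that regime, lengthening the block acts as penalty continuation.

Two examples mark the limits of the results.

\begin{example}[A constant imitation step is not exact]
Let $v=(\theta_1,\theta_1+\theta_2)=A\theta$, $\mathcal C_1=\mathcal C_2=(-\infty,0]$, and $\bar u=(1,1)$, so the optimum is $\theta=0$. Use full gradients, a constant $\eta>0$, a constant $\beta\le1/L$, and $K_t\to\infty$.

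Write $\theta=A^\top z$, so that $v=(z_1+z_2,z_1+2z_2)$. From the optimum, the imitation step gives $z=(\eta/2,\eta/2)$. A safety step subtracts $(\beta/2)\max(v,0)$ from $z$. If these steps led back to $0$, monotonicity would force $z\ge0$ throughout. But each step would then increase $z_1-z_2$ by $\beta z_2/2\ge0$, strictly at the first step, a contradiction. Safety steps are nonexpansive in $\theta$, so no run can converge to the optimum.
\end{example}

\begin{example}[Multipliers may not exist]
Take one state, $v=(\theta,\theta^2)$, $\bar u=(1,0)$, and $\mathcal C=\{u:u_2\le0\}$. Then $\Phi=\theta^4/2$, and the only safe weight is $0$. There $J'=-1$ and the constraint gradient vanishes, so there is no KKT point. The bounded runs covered by Theorems~\ref{thm:main} and~\ref{thm:const} converge to $0$. Hence AKKT cannot be replaced by KKT in those theorems.
\end{example}

\section{Implications for Autonomous Racing}

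The racing study of~\cite{cao} combines a ReLU policy, a nonconvex certified set, small safety minibatches, sparse corrections, and a logarithmic block length. Theorem~\ref{thm:main} allows all of these together. Its proof also allows $J$ and $\Phi$ to use different finite sets of states, as with a separate safety bank. That study found that the safety budget needed to be large enough but required little tuning. Theorem~\ref{thm:margin} gives an asymptotic counterpart of this finding.

Our model still differs from that implementation, which uses Adam for imitation, geometrically decaying step sizes, a sampled approximation of the nearest safe action, and a buffer that changes during training. In particular, our results do not explain the reported benefit of the collected data. We report no new experiments.

\section{Conclusion}

Dense corrections are not needed for interleaved training to reach stationary points of the constrained imitation problem. For subanalytic problems and the schedules above, a bounded run either approaches a positive critical level of the safety loss or has only safe AKKT limit points. At regular margins, safe limit points satisfy the exact KKT conditions. These guarantees are asymptotic and concern the training states, and they give global optimality only under the conditions of Corollary~\ref{cor:opt}. Convergence rates remain open, as do constant safety steps for nonsmooth networks at irregular margins.

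\begin{thebibliography}{99}
\bibitem{wabersich} K. P. Wabersich and M. N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, 2021.
\bibitem{cao} S. Cao and F. Borrelli, ``Interleaved projected gradient descent for safe imitation learning,'' arXiv:2610.07167, 2026.
\bibitem{yamada} I. Yamada, ``The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings,'' \emph{Stud. Comput. Math.}, vol. 8, 2001.
\bibitem{nedic} A. Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Math. Program.}, 2011.
\bibitem{bhs} M. Bena\"im, J. Hofbauer, and S. Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, 2005.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Found. Comput. Math.}, 2020.
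\bibitem{bp} J. Bolte and E. Pauwels, ``Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning,'' \emph{Math. Program.}, 2021.
\bibitem{xiao} N. Xiao, K. Ding, X. Hu, and K.-C. Toh, ``Developing Lagrangian-based methods for nonsmooth nonconvex optimization,'' arXiv preprint, 2024.
\bibitem{lanzillotta} F. Lanzillotta \emph{et al.}, ``Sample-wise constrained learning via a sequential penalty approach with applications in image processing,'' arXiv:2601.16812, 2026.
\bibitem{deng} Y. Deng, M. M. Kalan, E. J. Neugut, and M. Mahdavi, ``Constrained nonconvex stochastic optimization with one projection,'' arXiv:2609.34099, 2026.
\bibitem{bosak} A. Bos\'ak \emph{et al.}, ``Stochastic penalty-barrier method for constrained machine learning,'' arXiv:2605.18618, 2026.
\bibitem{akkt} R. Andreani, G. Haeser, and J. M. Mart\'inez, ``On sequential optimality conditions for smooth constrained optimization,'' \emph{Optimization}, 2011.
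\bibitem{kp} K. Kurdyka and A. Parusi\'nski, ``$w_f$-stratification of subanalytic functions and the {\L}ojasiewicz inequality,'' \emph{C. R. Acad. Sci. Paris}, 1994.
\bibitem{schechtman} S. Schechtman, ``The gradient's limit of a definable family of functions admits a variational stratification,'' arXiv preprint, 2024.
\bibitem{lai} L. Lai and M. Song, ``On the diameter of subgradient sequences in o-minimal structures,'' arXiv preprint, 2025.
\bibitem{dd} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, 2019.
\bibitem{bhp} J. Bolte, A. Hochart, and E. Pauwels, ``Qualification conditions in semialgebraic programming,'' \emph{SIAM J. Optim.}, 2018.
\bibitem{vdm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, 1996.
\bibitem{pawlucki} W. Paw{\l}ucki, ``Le th\'eor\`eme de Puiseux pour une application sous-analytique,'' \emph{Bull. Polish Acad. Sci. Math.}, 1984.
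\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{aubin} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\end{thebibliography}

\end{document}
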